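\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,paralist,dsfont}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rz}{\operatorname{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathds{1}}
\newcommand{\med}{\operatorname{med}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{The price of uniform approximation\\ with deep ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two ways of approximating a continuous function by ReLU networks: uniformly, or in $L^p(\mu)$ for every probability measure $\mu$, using a network that may depend on $\mu$. No smoothness is assumed. In fixed dimension, we show that if $W$ weights and $L$ layers suffice for every $\mu$, then $O(WL\log(2+W/L))$ weights and $L+4$ layers achieve the same accuracy uniformly, up to a constant factor. At fixed depth, two additional layers already preserve the approximation exponent of every bounded function class. The size bound is optimal for fixed depth, even with arbitrary real weights, and it is optimal for quantized networks at every polynomial growth rate of the depth. Thus the two notions of approximation have the same exponents at bounded depth, whereas for very deep networks uniformity can square the number of weights. We also prove that, at fixed depth, uniform approximability can be certified by fitting all samples of size $O(W\log W)$.
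\end{abstract}

\section{Introduction}

Neural networks with the ReLU activation function $\varrho(x)=\max\{0,x\}$ are usually trained to be accurate on average over a data distribution $\mu$. Since $\mu$ is unknown, one wants approximation results in $L^p(\mu)$ that hold for every $\mu$. Guarantees under distribution shift or for worst-case inputs ask for more, namely for a single network that is accurate at every point.

This paper determines how far apart these two requirements are. The question is suggested by the work of Voigtlaender and Petersen \cite{VP}. They obtained complexity bounds for approximating $C^\beta$ functions by fixed-depth networks in $L^p(\mu)$ for all $\mu$, and they left open whether the same bounds hold uniformly. For $C^\beta$ functions this has since been settled by constructions tailored to that class. We consider an \emph{arbitrary} continuous function $f$, and we assume only that each $\mu$ admits \emph{some} good network with $W$ weights and $L$ layers.

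We show that uniform approximation then costs a constant number of additional layers and a factor
\[
  L\log(2+W/L)
\]
in the number of weights, and that this factor is attained. At fixed depth, uniform bounds are therefore a formal consequence of bounds for all $\mu$, up to one logarithm. A polynomial gap appears only when the depth grows.

\paragraph*{Structure of the paper}
Section~\ref{sec:results} recalls what is known for smooth functions and states our transfer results, of which the main ones are Theorems~\ref{thm:fixed} and~\ref{thm:general}. Section~\ref{sec:opt} contains the matching lower bounds; see Theorem~\ref{thm:lower}. The proofs occupy the last two sections.

\section{Transfer results for ReLU networks}
\label{sec:results}

We first fix our terminology, following \cite{PV,VP}. Throughout, $Q:=[-\frac12,\frac12]^d$, $\underline m:=\{1,\dots,m\}$, and $\log:=\log_2$. All measures are Borel measures.

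\begin{definition}
A \emph{network} with $L(\Phi)=L$ layers is a tuple $\Phi=((A_1,b_1),\dots,(A_L,b_L))$ of matrices and vectors of compatible sizes. Its \emph{realization} is
\[
  \Rz\Phi:=T_L\circ\varrho\circ T_{L-1}\circ\dots\circ\varrho\circ T_1,
\]
where $T_\ell x:=A_\ell x+b_\ell$ and $\varrho$ acts componentwise. So $\Phi$ has $L-1$ hidden layers. The \emph{number of weights} $W(\Phi)$ counts the nonzero entries of all $A_\ell$ and $b_\ell$. We write $\NN(W,L)$ for the set of networks with $d$ inputs, one output, at most $W$ weights and at most $L$ layers. For $b\in\N$, a network has \emph{$b$-bit weights} if all its weights lie in $[-2^b,2^b]\cap2^{-b}\Z$.
\end{definition}

The $(s,\eps)$-quantized networks of \cite{VP} correspond to $b\asymp s\log(1/\eps)$. A network with more layers than weights realizes a constant, so we may always assume $L\le W$.

Let $K\subset Q$ be compact and nonempty, let $f\in C(K)$, and let $p\in(0,\infty)$ and $\eps\in(0,\frac12)$. Our basic hypothesis is the following.
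\begin{equation}\tag{H}\label{eq:H}
  \parbox{0.8\linewidth}{For every probability measure $\mu$ on $K$ there is $\Phi_\mu\in\NN(W,L)$ with $\|f-\Rz\Phi_\mu\|_{L^p(\mu)}\le\eps$.}
\end{equation}
We write $\|\cdot\|_{\sup}$ for the uniform norm on $K$.

\subsection{Networks of fixed depth}

The model case of \eqref{eq:H} is this result.

\begin{theorem}[{\cite[Theorem II.3]{VP}}]\label{thm:VP}
Let $d\in\N$ and $\beta,p\in(0,\infty)$. There is $L=L(d,\beta)$ with the following property. For each finite measure $\mu$ on $Q$ there is $C>0$ such that, for $\|f\|_{C^\beta}\le1$ and $\eps\in(0,\frac12)$, some $\Phi\in\NN(C\eps^{-d/\beta},L)$ with $\lceil C\log(1/\eps)\rceil$-bit weights satisfies $\|f-\Rz\Phi\|_{L^p(\mu)}\le C\eps$.
\end{theorem}

Uniform fixed-depth bounds for $C^\beta$ functions were obtained later; see \cite{LSYZ} and, for the optimal order, \cite{Nagler}. These papers, like \cite{Siegel}, build a network that is inaccurate only near a known grid and then take a median of copies with different grids. Hypothesis \eqref{eq:H} gives no information on where a network is inaccurate, so that method does not apply. Our first main result shows that no such information is needed.

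\begin{theorem}\label{thm:fixed}
Let $d,L\in\N$ and $p\in(0,\infty)$. There is $C=C(d,L,p)$ such that, whenever \eqref{eq:H} holds with $W\ge\max\{2,L\}$, there are networks
\begin{align*}
  \Psi_1&\in\NN(CW\log W,\ L+3),\\
  \Psi_2&\in\NN(CW\log^2W,\ L+2)
\end{align*}
with $\|f-\Rz\Psi_i\|_{\sup}\le C\eps$ for $i=1,2$. If all $\Phi_\mu$ have $b$-bit weights, then the $\Psi_i$ can be chosen with $b'$-bit weights, where
\begin{equation}\label{eq:bits}
  b'\le C\big(b+\log(W/\eps)+\log(2+\|f\|_{\sup})\big).
\end{equation}
\end{theorem}

Neither the depth nor the size of $\Psi_i$ depends on $\eps$ or on the modulus of continuity of $f$.

For a bounded set $\F\subset C(K)$ and an error measure $\|\cdot\|_X$, let $\alpha_L(\F,X)$ be the supremum of all $\alpha\ge0$ such that
\[
  e_L(W,X):=\sup_{f\in\F}\ \inf_{\Phi\in\NN(W,L)}\|f-\Rz\Phi\|_X=O(W^{-\alpha}).
\]

\begin{corollary}\label{cor:exponent}
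For every bounded $\F\subset C(K)$, every $L\in\N$ and every $p\in(0,\infty)$,
\[
  \alpha_L(\F,\sup)\le\min_\mu\alpha_L(\F,L^p(\mu))\le\alpha_{L+2}(\F,\sup).
\]
The minimum is over the probability measures on $K$, and it is attained.
\end{corollary}

So any limit on the uniform exponent at depth $L+2$ is also a limit on the exponent at depth $L$ for one fixed data distribution. Lower bounds are even witnessed by small data sets, as the following finiteness principle shows. Here no accuracy is lost.

\begin{theorem}\label{thm:finite}
Let $d,L\in\N$. There is $C=C(d,L)$ such that the following holds for $W\ge\max\{2,L\}$, $\eps>0$ and $f\in C(K)$. Suppose that for each $X\subset K$ with $|X|\le CW\log W$ some $\Phi\in\NN(W,L)$ satisfies $|f-\Rz\Phi|<\eps$ on $X$. Then $\|f-\Rz\Psi\|_{\sup}<\eps$ for some $\Psi\in\NN(CW\log W,L+3)$.
\end{theorem}

\subsection{Networks of growing depth}

Our second main result is explicit in the depth and in the dimension.

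\begin{theorem}\label{thm:general}
Suppose that \eqref{eq:H} holds with $L\le W$, and set
\[
  \Lambda:=d\,\big(L\log(2+W/L)+\log d\big).
\]
Then there is $\Psi\in\NN\big(C_0\Lambda(W+\Lambda),\,L+4\big)$ with
\[
  \|f-\Rz\Psi\|_{\sup}\le8\cdot48^{1/p}\,\eps,
\]
where $C_0$ is an absolute constant. If all $\Phi_\mu$ have $b$-bit weights, then $\Psi$ can be chosen to satisfy \eqref{eq:bits} with $C=C(d,p)$.
\end{theorem}

For fixed $d$ we have $\Lambda\lesssim W$, so $W(\Psi)\lesssim WL\log(2+W/L)$. For growing $d$, the theorem shows that constant-depth networks of polynomial size approximate the same functions uniformly as they do under all distributions.

To state the consequence for rates, let $\gamma>0$ and $\theta\in[0,1]$. We call $\F$ \emph{$(\gamma,\theta)$-approximable in $L^p(\mu)$} if there is $C_\mu$ such that for all $f\in\F$ and $\eps\in(0,\frac12)$ some
\[
  \Phi\in\NN(C_\mu\eps^{-\gamma},\,C_\mu\eps^{-\theta\gamma})
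\]
satisfies $\|f-\Rz\Phi\|_{L^p(\mu)}\le C_\mu\eps$. We add \emph{with quantized weights} if $\Phi$ can be chosen with $\lceil C_\mu\log(1/\eps)\rceil$-bit weights. Thus the depth may grow like $W^\theta$, and the constant may depend on $\mu$, as it does in Theorem~\ref{thm:VP}. Put
\[
  \Gamma_{\gamma,\theta}(\eps):=
  \begin{cases}
    \eps^{-(1+\theta)\gamma}\log(1/\eps),&\theta<1,\\
    \eps^{-2\gamma},&\theta=1.
  \end{cases}
\]

\begin{corollary}\label{cor:rates}
Let $\F\subset C(K)$ be bounded and $(\gamma,\theta)$-approximable in $L^p(\mu)$ for every probability measure $\mu$. Then there is $C>0$ such that for all $f\in\F$ and $\eps\in(0,\frac12)$ some
\[
  \Psi\in\NN\big(C\,\Gamma_{\gamma,\theta}(\eps),\,C\eps^{-\theta\gamma}\big)
\]
satisfies $\|f-\Rz\Psi\|_{\sup}\le\eps$. If the hypothesis holds with quantized weights, then $\Psi$ can be chosen with $\lceil C\log(1/\eps)\rceil$-bit weights.
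\end{corollary}

The polynomial loss for $\theta>0$ will turn out to be unavoidable. It disappears if $f$ has any H\"older regularity at all.

\begin{proposition}\label{prop:holder}
Let $f\in C(Q)$ be H\"older continuous with some positive exponent. There is $C=C(f,d,p)$ such that \eqref{eq:H}, with $K=Q$ and $L\le W$, implies $\|f-\Rz\Psi\|_{\sup}\le C\eps$ for some
\[
  \Psi\in\NN\big(C\log\tfrac1\eps\cdot(W+\log\tfrac1\eps),\ L+C\log\tfrac1\eps\big).
\]
\end{proposition}

\paragraph*{Related techniques}
Passing from ``good for every distribution'' to a majority that is good everywhere is the minimax argument behind boosting \cite{GHR,Freund}. Small hard sets of inputs for Boolean circuits appear in \cite{LY}. Bounding the size of the majority through the dual VC dimension is due to Moran and Yehudayoff \cite{MY}, and \cite{HKS} gives a version for medians of real-valued functions. Proposition~\ref{prop:majority} follows this scheme. To get sharp statements about networks, we combine it with a count of the right order (Lemma~\ref{lem:cells}) and with a constant-depth network that evaluates a real-valued majority at a cost independent of the accuracy (Lemma~\ref{lem:select}).

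Small constant-depth networks that approximate the median on average are constructed in \cite{DSV}, whereas we need a guarantee at every input. By the recent theorem of \cite{BHRSY}, two hidden layers represent the median exactly. Our Lemma~\ref{lem:median} is only approximate; we prove it directly because we need explicit bounds on the number and size of the weights.

\section{Optimality of the transfer results}
\label{sec:opt}

The size bound of Corollary~\ref{cor:rates} is attained by a single function, for all small $\eps$ simultaneously. Below, ``approximable'' refers to $\F=\{f\}$ and means in $L^p(\mu)$ for all $p\in(0,\infty)$ and all probability measures $\mu$ on $Q$.

\begin{theorem}\label{thm:lower}
Let $d\in\N$ and $\gamma>0$. In each of the following statements, $\eps>0$ is sufficiently small, $\Psi$ is any network with $\|f-\Rz\Psi\|_{\sup}\le\eps$, and $c>0$ is independent of $\eps$ and $\Psi$.
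\begin{compactenum}[(a)]
\item For each $\theta\in[0,1]$ there is $f\in C(Q)$ which is $(\gamma,\theta)$-approximable with quantized weights and has the following property. For every $s\in\N$, if $\Psi$ has $\lceil s\log(1/\eps)\rceil$-bit weights, then
\[
  W(\Psi)\ge c\,\Gamma_{\gamma,\theta}(\eps),
\]
whatever the depth of $\Psi$. Here $c$ may depend on $s$.
\item For $\theta=0$, this $f$ is H\"older continuous, and even with arbitrary real weights we have
\[
  L(\Psi)\,W(\Psi)\ge c\,\eps^{-\gamma}\log(1/\eps).
\]
\item There is a $(\gamma,1)$-approximable $f\in C(Q)$ such that, with arbitrary real weights and arbitrary depth,
\[
  W(\Psi)\ge c\,\eps^{-3\gamma/2}.
\]
\end{compactenum}
\end{theorem}

The examples rest on a classical fact about data structures: testing membership in a sparse set takes far less memory if a few false positives are allowed \cite{Bloom,CFGMW}. We turn such a Bloom filter into a ReLU network.

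Some increase in depth is necessary as well. No size bound in terms of $W$ makes Theorem~\ref{thm:fixed} true with $L$ in place of $L+2$.

\begin{proposition}\label{prop:depth}
Let $d=2$ and $n\in\N$. There are a compact $K\subset Q$ and $f\in C(K)$ such that \eqref{eq:H} holds with $W=12$ and $L=2$ for all $p$ and $\eps$, while $\|f-\Rz\Psi\|_{\sup}\ge2^{-n}$ for every $\Psi\in\NN(n,2)$.
\end{proposition}

Altogether, we obtain this picture for fixed $d$.
\begin{compactitem}
\item At bounded depth, the worst-case price of uniformity is a factor of exact order $\log W$, with or without quantization.
\item For quantized networks of depth $W^\theta$, the price has exact order $W^\theta\log W$ if $\theta<1$, and $W$ if $\theta=1$.
\item With real weights and unrestricted depth, the worst-case price lies between $W^{1/2}$ and $W$. We do not know the exact power.
\item Two additional layers suffice at fixed depth, and zero do not. We do not know whether one suffices. The set $K$ in Proposition~\ref{prop:depth} is disconnected, and we also leave open whether the depth must increase when $K=Q$.
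\end{compactitem}

\section{Proofs of the transfer results}

We start with the two networks that combine a majority of good values. The first one gives positive weight only to inputs that agree with most others. A weighted average would require multiplications, whose cost depends on the accuracy. We instead use the weights as the lengths of consecutive intervals.

\begin{lemma}\label{lem:select}
Let $m$ be odd and $\eta,B>0$. There is a $4$-layer network $\Sigma$ with $m$ inputs and $O(m^2)$ weights such that $|\Rz\Sigma(y)-z|\le4\eta$ whenever $|z|\le B-4\eta$ and $y\in\R^m$ satisfies $|y_i-z|<\eta$ for more than $m/2$ indices $i$. If $\eta,B\in2^{\Z}$, the weights have $O(\log(2m)+|\log\eta|+|\log B|)$ bits.
\end{lemma}

\begin{proof}
Let $\tau(u):=\varrho(u+3)-\varrho(u+2)-\varrho(u-2)+\varrho(u-3)$. Then $0\le\tau\le1$, with $\tau=1$ on $[-2,2]$ and $\tau=0$ outside $(-3,3)$. Define
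\begin{align*}
  w_i&:=\varrho\Big(\sum_{j=1}^m\tau\Big(\frac{y_i-y_j}{\eta}\Big)-\frac{m-1}2\Big),\\
  s_i&:=-B+2B(w_1+\dots+w_i),\qquad s_0:=-B,\\
  \Rz\Sigma(y)&:=-B+\sum_{i=1}^m\big[\varrho(y_i-s_{i-1})-\varrho(y_i-s_i)\big].
\end{align*}
Carrying $\varrho(\pm y_i)$ through the first two hidden layers, we obtain a network of the stated complexity.

Call $i$ good if $|y_i-z|<\eta$. Every good $i$ has $w_i\ge1$, so $s_m\ge B$. At most $(m-1)/2$ indices are not good. Hence $w_i>0$ forces $|y_i-y_j|<3\eta$ for some good $j$, and so $|y_i-z|<4\eta$.

The intervals $[s_{i-1},s_i)$ partition $[-B,s_m)$. Let $i(t)$ be the index of the interval containing $t$; then $w_{i(t)}>0$. The $i$-th summand of $\Rz\Sigma(y)$ is the length of $[s_{i-1},s_i)\cap(-\infty,y_i)$. Therefore $\Rz\Sigma(y)+B$ is the Lebesgue measure of
\[
  \{t\in[-B,s_m):t<y_{i(t)}\}.
\]
This set contains $[-B,z-4\eta)$ and is contained in $[-B,z+4\eta)$.
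\end{proof}

The second network saves a layer. Its size is exponential in $m$, which is affordable when $m$ is a small multiple of $\log W$.

\begin{lemma}\label{lem:median}
Let $m$ be odd and $B,M\in\N$. There is a $3$-layer network $\Sigma$ with $O(m^23^m)$ weights such that
\[
  |\Rz\Sigma(y)-\med(y)|\le2B\,6^m/M\quad\text{for }y\in[-B,B]^m.
\]
Its weights are integers of modulus at most $\max\{B,M,2^m\}$. Its first hidden layer consists of the $m^2$ neurons $\varrho(y_i+B)$ and $\varrho(y_i-y_j)$, $i\ne j$.
\end{lemma}

\begin{proof}
Put $z_i:=\varrho(y_i+B)=y_i+B\in[0,2B]$. Fix a nonempty $S\subset\underline m$ and let $z_S:=\max_{i\in S}z_i$. For $J\subset S$ put $U_J:=\sum_{j\in J}\sum_{i\in S}\varrho(y_i-y_j)$, and define
\[
  \widetilde z_S:=\sum_{\varnothing\ne J\subset S}(-1)^{|J|+1}\varrho\big(z_{\min J}-MU_J\big).
\]
If $j^*\in S$ attains the maximum, then $U_{J\cup\{j^*\}}=U_J$. Pairing $J\not\ni j^*$ with $J\cup\{j^*\}$ gives $\sum_{J\subset S}(-1)^{|J|}\varrho(z_S-MU_J)=0$. The term $J=\varnothing$ equals $z_S$. So replacing each $z_{\min J}$ by $z_S$ turns $\widetilde z_S$ into $z_S$.

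Each replacement changes its term by at most $2B/M$. Indeed, if $MU_J\ge2B$, both versions of the term vanish. Otherwise $0\le z_S-z_{\min J}\le U_J<2B/M$. Hence
\[
  |\widetilde z_S-z_S|\le2^{|S|}\cdot2B/M.
\]

Write $m=2r-1$ and $c_S:=(-1)^{|S|-r}\binom{|S|-1}{r-1}$ for $|S|\ge r$. The inclusion--exclusion formula for the occurrence of at least $r$ of the events $z_i\le t$ reads
\[
  \one_{\med(z)\le t}=\sum_{|S|\ge r}c_S\,\one_{z_S\le t}.
\]
Taking $t=2B$ gives $\sum c_S=1$. Integrating over $[0,2B]$ then gives $\med(z)=\sum c_Sz_S$. We set $\Rz\Sigma(y):=-B+\sum c_S\widetilde z_S$. There are at most $3^m$ pairs $J\subset S$, and $|c_S|\le2^m$, which yields all the bounds.
\end{proof}

Next we count the patterns in which several networks can fail. From now on,
\[
  D:=d+1,\qquad P:=\big(e(3+W/L)\big)^{DL}.
\]
For given $f$ and $\eta>0$ we write
\[
  E_\Phi:=\{x\in K:|f(x)-\Rz\Phi(x)|\ge\eta\}.
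\]

\begin{lemma}\label{lem:cells}
For $\Phi_1,\dots,\Phi_n\in\NN(W,L)$, the vector $(\one_{E_{\Phi_i}}(x))_{i\in\underline n}$ takes at most $n^DP$ values as $x$ ranges over $K$.
\end{lemma}

\begin{proof}
With each network $\Phi$ we associate the following tests on $(x,t)\in\R^D$: whether the input of a given hidden neuron is nonnegative, whether $\Rz\Phi(x)-t\ge\eta$, and whether $t-\Rz\Phi(x)\ge\eta$. The outcomes partition $\R^D$ into \emph{cells}. Once the outcomes in the earlier layers are fixed, each test is an affine inequality, so the cells are convex. A \emph{joint cell} of several networks is a nonempty intersection of one cell of each. The vector in the lemma is determined by the joint cell containing $(x,f(x))$, so it suffices to count joint cells.

First consider $D$ networks. For $\ell<L$, let $k_\ell$ be the total number of their neurons in hidden layer $\ell$ with a nonzero incoming weight. Let $k_L:=2D$ count the output tests. Then $\sum_\ell k_\ell\le D(W+2)$. A system of $k$ affine inequalities on $\R^D$ has at most $\sum_{i\le D}\binom ki\le(e(1+k/D))^D$ outcomes. Going through the layers and using the inequality between the arithmetic and geometric means, we bound the number of joint cells by
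\[
  \prod_{\ell=1}^L\big(e(1+k_\ell/D)\big)^D\le P.
\]

For $n$ networks we use the lexicographic argument from the proof of the fractional Helly theorem \cite[Section 8.1]{Mat}. Choose a finite set $X$ meeting every joint cell, and replace each cell $Z$ by the compact convex set $Z':=\operatorname{conv}(Z\cap X)\subset Z$. Given a joint cell $Z_1\cap\dots\cap Z_n$, let $\xi$ be the lexicographically smallest point of $Z_1'\cap\dots\cap Z_n'$. The points lexicographically smaller than $\xi$ form a convex set that misses this intersection. By Helly's theorem, it already misses $Z_{i_1}'\cap\dots\cap Z_{i_D}'$ for some indices $i_1,\dots,i_D$, not necessarily distinct.

Thus $\xi$ is determined by these indices and by the joint cell $Z_{i_1}\cap\dots\cap Z_{i_D}$ of the corresponding $D$ networks. This leaves at most $n^DP$ possibilities for $\xi$, and $\xi$ determines the original joint cell.
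\end{proof}

\begin{proposition}\label{prop:majority}
Let $f\in C(K)$, $\eta>0$ and $\G\subset\NN(W,L)$. Let $k\ge3$ be an integer such that for each probability measure $\mu$ on $K$ some $\Phi\in\G$ has $\mu(E_\Phi)<1/k$.
\begin{compactenum}[(i)]
\item There is a random $\Phi\in\G$, taking finitely many values, such that $\mathbb P(x\in E_\Phi)\le1/k$ for all $x\in K$.
\item If $m$ is odd and
\begin{equation}\label{eq:m}
  2\,(km)^DP\,(12/k)^{m/2}<1,
\end{equation}
then there are $\Phi_1,\dots,\Phi_m\in\G$ such that every $x\in K$ satisfies $|f(x)-\Rz\Phi_i(x)|<\eta$ for more than $m/2$ indices $i$.
\end{compactenum}
\end{proposition}

\begin{proof}
(i) Each $E_\Phi$ is closed, so $\{\mu:\mu(E_\Phi)<1/k\}$ is open for the topology of weak convergence. These sets cover the compact space of probability measures on $K$. Hence the hypothesis already holds for a finite subfamily $\G_0\subset\G$. The matrix $(\one_{E_\Phi}(x))_{\Phi\in\G_0,\,x\in K}$ has finitely many distinct columns, and von Neumann's minimax theorem gives (i).

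(ii) We use double sampling. Draw $km$ independent copies $\Phi_1,\dots,\Phi_{km}$ of the random network, and say that $i$ \emph{fails} at $x$ if $x\in E_{\Phi_i}$. Let $\mathcal A$ be the event that, at some $x$, more than half of the indices in $\underline m$ fail. Let $\mathcal B$ be the event that this happens at some $x$ where at most $3m$ of all $km$ indices fail.

Condition on $\Phi_1,\dots,\Phi_m$ such that $\mathcal A$ occurs, and fix a witness $x$. The expected number of failures at $x$ among the other indices is at most $m$. By Markov's inequality, there are at most $2m$ of them with probability at least $\frac12$. Thus $\mathbb P(\mathcal A)\le2\,\mathbb P(\mathcal B)$.

A uniformly random permutation of the sample leaves its distribution unchanged. Fix the sample, and fix a failure pattern with at most $3m$ failures. After the permutation, any prescribed $(m+1)/2$ positions all fail with probability at most $(3/k)^{m/2}$. There are at most $2^m$ ways to prescribe these positions in $\underline m$, and at most $(km)^DP$ patterns by Lemma~\ref{lem:cells}. Hence $\mathbb P(\mathcal B)\le(km)^DP(12/k)^{m/2}$, and \eqref{eq:m} gives $\mathbb P(\mathcal A)<1$.
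\end{proof}

We will feed the outputs $y_i$ of $\Phi_1,\dots,\Phi_m\in\NN(W,L)$ into a network $\Sigma$. Using $y=\varrho(y)-\varrho(-y)$ and $L\le W$, we first pad each $\Phi_i$ to exactly $L$ layers and $O(W)$ weights. We then run these networks in parallel and insert a hidden layer consisting of the neurons $\varrho(\pm y_i)$. The composition has
\begin{equation}\label{eq:compose}
  L+L(\Sigma)\text{ layers and }O(mW+W(\Sigma))\text{ weights}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $k:=48$, and choose $\eta\in2^\Z$ with $48^{1/p}\eps<\eta\le2\cdot48^{1/p}\eps$. By Markov's inequality, the family $\G$ of all $\Phi_\mu$ satisfies the hypothesis of Proposition~\ref{prop:majority}. Condition \eqref{eq:m} becomes
\[
  m>1+D\log(48m)+\log P.
\]
It holds for some odd $m\lesssim D\log D+\log P\lesssim\Lambda$, with absolute implied constants.

Compose the resulting networks with the network of Lemma~\ref{lem:select}, where $B$ is the least power of two that is at least $1+\|f\|_{\sup}+4\eta$. Taking $z=f(x)$ shows that the error is at most $4\eta$ on $K$. The complexity bounds follow from \eqref{eq:compose} and Lemma~\ref{lem:select}.
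\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $m$ be the least odd integer with $m\ge4D+\frac12\log W$. Then $m\lesssim\log W$ and $m^23^m\lesssim W$, with constants depending on $d$. Since $W\le4^m$, we have $2m^DP\le C_1^m$ for some $C_1=C_1(d,L)\ge1$. Fix an integer $k=k(d,L)>144C_1^4$. As $D\le m/4$,
\[
  2(km)^DP(12/k)^{m/2}\le(144\,C_1^4/k)^{m/4}<1.
\]
By Markov's inequality, Proposition~\ref{prop:majority} applies to the networks $\Phi_\mu$ with $\eta:=2k^{1/p}\eps$. It yields $\Phi_1,\dots,\Phi_m$ with
\begin{equation}\label{eq:med}
  |f-\med(\Rz\Phi_1,\dots,\Rz\Phi_m)|<\eta\quad\text{on }K.
\end{equation}

Choose $B\in\N$ bounding all $|\Rz\Phi_i|$ on $K$, and take $\Sigma$ from Lemma~\ref{lem:median} with $M:=\lceil2B6^m/\eps\rceil$. The composition has error at most $\eta+\eps$, and \eqref{eq:compose} gives $\Psi_1$.

For $\Psi_2$, omit the inserted layer and merge the last affine maps of the $\Phi_i$ with the first affine map of $\Sigma$. Each of the $m^2$ neurons in the first hidden layer of $\Sigma$ involves at most two of the $y_i$. The merged layer therefore has $O(m^2W)$ weights.

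If the $\Phi_i$ have $b$-bit weights, we can take $B=(2^bW)^L$, and \eqref{eq:bits} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
The first inequality is clear. Let $e^*(W):=\sup_\mu e_L(W,L^p(\mu))$, which is finite and nonincreasing. For $j\in\N$ choose $\mu_j$ with $e_L(2^j,L^p(\mu_j))\ge e^*(2^j)/2$, and set $\mu^*:=\sum_j\mu_j/(j^2+j)$. Then
\[
  e^*(2^j)\le2\,(j^2+j)^{1/p}\,e_L(2^j,L^p(\mu^*)).
\]
Hence $e^*(W)=O(W^{-\alpha})$ whenever $0<\alpha<\alpha_L(\F,L^p(\mu^*))$. This shows that $\mu^*$ attains the minimum. By Theorem~\ref{thm:fixed} it also gives $e_{L+2}(CW\log^2W,\sup)=O(W^{-\alpha})$, so that $\alpha_{L+2}(\F,\sup)\ge\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We claim that one constant $C_\mu=C_1$ works for all probability measures. Otherwise, for each $j\in\N$ there is $\mu_j$ for which the constant $j2^{j/p}$ fails. Let $\mu:=\sum_j2^{-j}\mu_j$. Since $\|\cdot\|_{L^p(\mu_j)}\le2^{j/p}\|\cdot\|_{L^p(\mu)}$, the constant $2^{j/p}C_\mu$ works for $\mu_j$. This is a contradiction for $j\ge C_\mu$. The same argument applies with quantized weights.

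For small $\delta>0$, every $f\in\F$ thus satisfies \eqref{eq:H} with accuracy $C_1\delta$, $W=\lceil C_1\delta^{-\gamma}\rceil$ and $L=\lceil C_1\delta^{-\theta\gamma}\rceil$. Here $WL\log(2+W/L)\lesssim\Gamma_{\gamma,\theta}(\delta)$. Apply Theorem~\ref{thm:general}, with $\delta$ a sufficiently small fixed multiple of $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
Choose $r\in\N$ with $r\lesssim\log(1/\eps)$ such that $|f(x)-f(x')|\le\eps$ whenever $\|x-x'\|_{\ell^\infty}\le2^{-r}$. Let $X:=Q\cap2^{-r}\Z^d$. Take $k=48$ and $\eta$ as in the proof of Theorem~\ref{thm:general}, and draw $m$ independent networks from Proposition~\ref{prop:majority}(i). At a given point, more than half of them fail with probability at most $2^m48^{-m/2}<2^{-m}$. For an odd $m\ge\log|X|$ with $m\lesssim r$, a union bound and Lemma~\ref{lem:select} give $\Psi_0\in\NN(O(r(W+r)),L+4)$ with error at most $4\eta$ on $X$.

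We pass from $X$ to $Q$ by shifted grids, in the spirit of \cite{LSYZ,Nagler}. Let $J$ be the least power of two with $J\ge2d+1$. For $0\le j\le2d$ and $i\in\underline d$, start from $t:=2^r(x_i+\frac12)+j/J$ and perform, for $\ell=r,\dots,0$, the update
\[
  t\leftarrow t-2^\ell\big[\varrho(J(t-2^\ell)+1)-\varrho(J(t-2^\ell))\big].
\]
This computes the fractional part of $t$, and hence $\lfloor t\rfloor$, unless the fractional part exceeds $1-1/J$. For each coordinate, that exception occurs for at most one $j$.

Returning $2^{-r}\lfloor t\rfloor-\frac12$ in each coordinate, we get $2d+1$ networks with $O(r)$ layers and weights. For every $x\in Q$, at least $d+1$ of them output a point of $X$ within $\ell^\infty$-distance $2^{-r}$ of $x$. Follow each of them by $\Psi_0$, and combine the results by Lemma~\ref{lem:select} with $8\eta$ in place of $\eta$.
\end{proof}

The remaining proofs use standard counting bounds. The three cases below go back to \cite[Lemma B.4]{PV}, \cite{BMM} and \cite{GJ}, respectively. We recall the arguments, since we do not fix an architecture.

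\begin{lemma}\label{lem:count}
Let $X\subset\R^d$ with $2\le|X|=M<\infty$, let $\tau:X\to\R$, and let $V\in\N$. Networks $\Phi$ with $W(\Phi)\le V$ produce at most $2^{C_2V\nu}$ sign vectors $(\operatorname{sgn}(\Rz\Phi(x)-\tau(x)))_{x\in X}$. Here $C_2=C_2(d)\ge1$ and
\[
  \nu=\begin{cases}
    b+\log(2V)&\text{for networks with $b$-bit weights},\\
    L\log(VM)&\text{for networks with }L(\Phi)\le L,\\
    V+\log M&\text{for all networks}.
  \end{cases}
\]
\end{lemma}

\begin{proof}
Discard all layers before the last vanishing matrix $A_\ell$, if there is one, and discard superfluous neurons whose incoming weights and bias vanish. We may then assume that there are at most $V+1$ layers, with at most $V$ neurons in each hidden layer. This leaves $2^{O(V\log(2V))}$ choices for the positions of the weights, which proves the first case.

Now fix the positions and regard the weights as $V$ real variables. Recall that $k$ polynomials of degree at most $\Delta$ in $V$ variables have at most $(C\Delta k)^V$ sign vectors, for an absolute $C$ \cite[Section 6.2]{Mat}. Once the signs in the earlier layers are fixed at all $x\in X$, the inputs of the next layer are given by at most $MV$ nonzero polynomials of degree at most $V+1$. The same holds for the outputs minus $\tau(x)$. Refining layer by layer gives $O(V^2M)^{VL}$ sign vectors, which proves the second case.

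Finally, each $x$ has at most $2^V$ possible activation patterns. All signs are therefore determined by $M(V+1)2^V$ fixed polynomials of degree at most $V+1$. This proves the third case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take $m$ and $k=k(d,L)$ from the proof of Theorem~\ref{thm:fixed}, and let $\eta:=\eps$. Let $\G$ be the countable set of networks in $\NN(W,L)$ with rational weights. By Lemma~\ref{lem:count} with $\tau=f\pm\eps$, the sets $E_\Phi$ have at most $2^{2C_2WL\log(WM)}$ traces on $M$ points. Their VC dimension is therefore $v\lesssim W\log W$.

Let $\mu$ be a probability measure on $K$. By the epsilon-net theorem \cite[Section 10.2]{Mat}, some set $X\subset K$ of $O((v+1)k\log k)$ points meets every $E_\Phi$, $\Phi\in\G$, with $\mu(E_\Phi)\ge1/k$. If $C$ is large enough, the hypothesis gives a network with $E_\Phi\cap X=\varnothing$. Since the inequalities on $X$ are strict, we can take $\Phi\in\G$. Then $\mu(E_\Phi)<1/k$.

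Proposition~\ref{prop:majority} now yields \eqref{eq:med} with $\eta=\eps$. By compactness, the supremum of the left-hand side is less than $\eps$. Lemma~\ref{lem:median}, with $M$ large enough, and \eqref{eq:compose} finish the proof.
\end{proof}

\section{Proofs of the optimality results}

We first encode finite sets by continuous functions, using an iterated folding map as in \cite{Tel}. Let $N\ge2$ and $R\ge1$ be integers, and put $\Omega:=\{0,\dots,N-1\}^R$. With the hat function $\phi(u):=\varrho(u+1)-2\varrho(u)+\varrho(u-1)$, define
\begin{align*}
  T(u)&:=\sum_{i=0}^{N-1}\phi(4Nu-4i-2),\\
  \kappa(u)&:=\sum_{i=1}^{N-1}\big[\varrho(4Nu-4i+1)-\varrho(4Nu-4i)\big].
\end{align*}
The set $\{T>0\}$ consists of the $N$ intervals on which $Nu\in(i+\frac14,i+\frac34)$. On the $i$-th of them $\kappa=i$, and $T$ maps it onto $(0,1]$.

For $u\in\R$ let $u_0:=u$ and $u_r:=T(u_{r-1})$, and define the \emph{address}
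\[
  \omega(u):=(\kappa(u_0),\dots,\kappa(u_{R-1})).
\]
Since $T(0)=0$, the condition $u_R>0$ implies $u_1,\dots,u_R>0$. So on the open set $\{u_R>0\}\subset(0,1)$ the address is locally constant and lies in $\Omega$. For $S\subset\Omega$, the function
\[
  f_S(u):=u_R\,\one_S(\omega(u))
\]
is therefore $(4N)^R$-Lipschitz, takes values in $[0,1]$, and vanishes outside $(0,1)$. By backward induction, each $\omega\in\Omega$ is the address of a point $\xi_\omega$ at which $u_R=1$. Thus $f_S(\xi_\omega)=\one_S(\omega)$.

A uniform approximation of $f_S$ determines $S$. A random network can get away with much less information.

\begin{lemma}\label{lem:bloom}
Let $n=2^j$ with $j\ge2$, let $q\in\{\lfloor j/2\rfloor,n\}$, and let $S\subset\Omega$ with $|S|\le nq/2$. For each $t\in\N$ there is a random network with $O(t(n+NR))$ weights whose realization $g$ takes values in $[0,1]$, vanishes outside $(0,1)$, and satisfies
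\[
  \mathbb P\big(g(u)\ne f_S(u)\big)\le2^{-t}\quad\text{for all }u\in\R.
\]
For $q=\lfloor j/2\rfloor$, it has $O(R)$ layers and $O(\log(nNt))$-bit weights. For $q=n$, it has $O(R+n)$ layers.
\end{lemma}

\begin{proof}
Integer data at $k$ consecutive integers can be interpolated by one hidden layer with $O(k)$ integer weights, of size comparable to the data and the nodes. We call this a \emph{look-up}.

For $r\in\underline R$ and $0\le i<N$, choose $h_r(i)\in\Z_n\times\Z_q$ independently and uniformly. Define
\[
  h(\omega):=\sum_{r=1}^Rh_r(\omega_r),\qquad \chi(\omega):=\one_{h(S)}(h(\omega)).
\]
Two distinct words have the same image under $h$ with probability $1/(nq)$. Hence $\chi=1$ on $S$, while $\mathbb P(\chi(\omega)=1)\le\frac12$ for each $\omega\notin S$.

We now compute $\chi(\omega(u))$ for $u_R>0$. In round $r$, the network computes $u_r$ and $\kappa(u_{r-1})$, looks up the two components of $h_r$, and adds them to running sums. An integer $0\le v<2n$ is reduced modulo $n$ by
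\[
  v\mapsto v-n\,[\varrho(v-n+1)-\varrho(v-n)],
\]
and likewise modulo $q$. This produces $(v,v'):=h(\omega(u))$ with $O(R)$ layers and $O(NR)$ weights. A look-up with $n$ nodes then produces
\[
  w:=\sum_{\ell=0}^{q-1}2^\ell\,\one_{h(S)}(v,\ell).
\]
It remains to read off bit number $v'$ of $w$.

If $q=\lfloor j/2\rfloor$, this bit is a function of the integer $qw+v'<q2^q\le n$, so one more look-up with $n$ nodes suffices; compare the caching construction in \cite{Yar}. If $q=n$, we use bit extraction \cite{BMM}. For $\ell=n-1,\dots,0$, set $\beta_\ell:=\varrho(w-2^\ell+1)-\varrho(w-2^\ell)$ and replace $w$ by $w-2^\ell\beta_\ell$. Along the way, accumulate $\sum_\ell\varrho(\beta_\ell-|v'-\ell|)=\beta_{v'}$. This takes $O(n)$ layers and weights.

Let $\chi_1,\dots,\chi_t$ be the outputs of $t$ independent copies of this network, and set
\[
  g(u):=\min\big\{u_R,\ \varrho(\chi_1+\dots+\chi_t-t+1)\big\}.
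\]
If $u_R=0$, then $g(u)=0=f_S(u)$, whatever the values of the $\chi_i$. If $u_R>0$, all $\chi_i$ lie in $\{0,1\}$ and $g(u)=u_R\chi_1\cdots\chi_t$. This differs from $f_S(u)$ only if $\omega(u)\notin S$ and all $\chi_i$ equal $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $j\ge2$ let $n:=2^j$ and $a_j:=2^{-\lceil j/\gamma\rceil}$. We use the parameters
\[
  (N,R):=\begin{cases}
    \big(\lceil n^{1-\theta}\rceil,\ \lceil4n^\theta/(1-\theta)\rceil\big),&\theta<1,\\
    (2,\ 4n),&\theta=1.
  \end{cases}
\]
For (a) and (b) we take $q:=\lfloor j/2\rfloor$. For (c) we take $\theta=1$ and $q:=n$. In all cases $NR\lesssim n$, $R\lesssim n^\theta$ and $|\Omega|\ge n^4$. With sets $S_j\subset\Omega$ of size $nq/2$, to be chosen below, define
\[
  f(x):=\sum_{j\ge2}a_j\,f_{S_j}(2^jx_1-1).
\]
The $j$-th summand vanishes unless $x_1\in(2^{-j},2^{1-j})$. These intervals are disjoint and $a_j\to0$, so $f\in C(Q)$.

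If $\theta=0$, then $(N,R)=(n,4)$. The $j$-th summand then changes by at most $a_j\min\{1,4^4n^5|x_1-x_1'|\}$ between two points $x,x'$. At most two summands change at all, so $f$ is H\"older continuous with exponent $\min\{1,1/(5\gamma)\}$.

\smallskip
\emph{Approximation in $L^p(\mu)$.}
If $\eps\ge a_2$, the zero network suffices. Otherwise let $J$ be the largest index with $a_J>\eps$; then $2^J\le\eps^{-\gamma}$. For $2\le j\le J$, take $g_j$ from Lemma~\ref{lem:bloom} with
\[
  t_j:=\lceil p\log(a_j/\eps)\rceil\lesssim J+1-j,
\]
and set $g(x):=\sum_{j\le J}a_jg_j(2^jx_1-1)$.

At a given $x$, at most one index $j$ contributes to $f-g$. If $j>J$, the error is at most $a_j\le\eps$. If $j\le J$, its $p$-th moment is at most $a_j^p2^{-t_j}\le\eps^p$. By Fubini's theorem, for each probability measure $\mu$ some outcome of $g$ satisfies $\|f-g\|_{L^p(\mu)}\le\eps$.

Run the networks for the $g_j$ in parallel, and add their nonnegative outputs to a single running sum as they finish. The depth is $O(2^{\theta J})$, and the number of weights is
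\[
  O\Big(\sum_{j\le J}(J+1-j)\,2^j\Big)=O(\eps^{-\gamma}).
\]
In cases (a) and (b), the weights have $O(J)=O(\log(1/\eps))$ bits. So $f$ is approximable as claimed, for any choice of the $S_j$.

\smallskip
\emph{Choice of the sets.}
Since $nq/2\le|\Omega|^{1/2}$, there are at least $2^H$ candidates for $S_j$, where
\[
  H:=\tfrac14\,nq\log|\Omega|.
\]
Let $X_j$ consist of the points $(2^{-j}(1+\xi_\omega),0,\dots,0)$, $\omega\in\Omega$. Say that $\Psi$ \emph{recognizes} $S\subset\Omega$ if $\Rz\Psi-a_j/2$ is positive at the points with $\omega\in S$ and negative at the other points of $X_j$.

Consider the classes of networks in Lemma~\ref{lem:count}, with $X=X_j$. They are indexed by $(V,b)$, by $(V,L)$, or by $V$ alone. At most $3H^2$ of them satisfy $C_2V\nu\le H/2$. Together these recognize at most $3H^22^{H/2}$ sets, which is less than $2^H$ for large $j$. For such $j$, choose $S_j$ so that none of these classes recognizes it. Choose the finitely many other $S_j$ arbitrarily.

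\smallskip
\emph{Lower bounds.}
Let $\eps$ be small and $\|f-\Rz\Psi\|_{\sup}\le\eps$. Let $j$ be the largest index with $a_j>2\eps$, so that $n\asymp\eps^{-\gamma}$. Then $\Psi$ recognizes $S_j$. Hence $V:=W(\Psi)$ satisfies $V\nu\gtrsim H$ in each applicable case of Lemma~\ref{lem:count}. We may assume $V\le n^3$, since otherwise all three claims are clear.

In (a), we have $\nu=b+\log(2V)\lesssim\log n\asymp q$, and so
\[
  V\gtrsim nR\log N\gtrsim\Gamma_{\gamma,\theta}(\eps).
\]
In (b), we have $|\Omega|=n^4$, so $\nu\lesssim L(\Psi)\log n$ and $H\asymp n\log^2n$. This gives $L(\Psi)V\gtrsim n\log n$. In (c), we have $\nu=V+4n$ and $H=n^3$, which gives $V\gtrsim n^{3/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Let
\[
  K:=\{0\}\cup\{x\in Q:|x|\ge1/(2n^2)\}
\]
and $f:=\one_{\{0\}}\in C(K)$. Given $\mu$, all but countably many lines through $0$ have measure zero once $0$ is removed. Let $a$ be a unit normal of such a line. As $k\to\infty$, the functions $\phi(k\langle a,x\rangle)$ converge to $f$ boundedly and $\mu$-almost everywhere, hence in $L^p(\mu)$. Each is realized by a network in $\NN(12,2)$.

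Now let $\Psi\in\NN(n,2)$. Then $\Rz\Psi=g_1+\dots+g_n$, where $g_i$ is constant in the direction of some unit vector $v_i$. The lines $\R v_i$ leave an angular gap of at least $\pi/n$. After changing the signs of some $v_i$, we can therefore find a unit vector $v$ with $\langle v,v_i\rangle\ge\sin(\pi/(2n))\ge1/n$ for all $i$.

For $J\subset\underline n$ put $x_J:=\frac1{2n}\sum_{i\in J}v_i$. If $J\ne\varnothing$, then $1/(2n^2)\le|x_J|\le1/2$, so $x_J\in K\setminus\{0\}$. The functional
\[
  g\mapsto\sum_{J\subset\underline n}(-1)^{|J|}g(x_J)
\]
annihilates each $g_i$ and takes the value $1$ at $f$. Hence $1\le2^n\|f-\Rz\Psi\|_{\sup}$.
\end{proof}

\end{document}
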